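# Accuracy in Every Equilibrium: A Sharp Budget Threshold for Truthful Sparse Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing mechanisms for truthful private regression make honesty an approximate equilibrium, but they also have equilibria in which the reports reveal nothing. We determine what it costs to be accurate in *every* equilibrium when the analyst holds $m\ge1$ trusted samples that need no privacy protection.

We assume isotropic Gaussian features, Gaussian noise, privacy costs at most $\kappa$, and a budget that holds for all reports. The parameter is $k$-sparse with uniformly random support and signs. There are enough agents for private estimation, and the dimension $d$ is superpolynomial in the number of individuals. For coefficients of equal magnitude and a fixed, known signal-to-noise ratio $\rho$, put $m^*=2k\log d/\log(1+\rho)$. We prove:

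1. If $m$ is a constant factor below $m^*$ and $k\to\infty$, the least budget is $\kappa d^{\mathsf e+o(1)}$ for an explicit exponent $\mathsf e\in(0,\frac12]$. With polynomially less, every mechanism has an equilibrium that asymptotically does no better than outputting zero.
2. If $m$ is a constant factor above $m^*$, the least budget is $\kappa d^{o(1)}$. The exponent jumps at $m^*$.
3. There is an explicit sharp threshold for any known magnitudes of size at least $d^{-o(1)}$.
4. If instead $\rho$ is uncertain, with a fixed compactly supported prior, the barrier disappears: one trusted sample and budget $\kappa d^{o(1)}$ suffice.

## 1 Introduction

Sparse linear models are a standard tool when features far outnumber individuals, as in genetic and medical studies. The responses in such studies are often sensitive and self-reported. The analyst must limit what her output discloses. She must also pay in a way that makes honesty worthwhile, although she cannot check the answers.

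In low dimension this was done by combining joint differential privacy with peer prediction [2, 3]. Zhu et al. [1] took up the high dimensional sparse case and asked how privacy, accuracy and payment trade off. Their guarantee is that honest reporting by most agents is an approximate equilibrium, with vanishing error and budget.

Such a guarantee does not ensure that the analyst learns anything. If no other report depends on its author's response, an agent earns nothing by making hers do so, and she loses privacy. The usual remedy is a handful of trusted reports [6, 7, 8], which works when agents and the trusted source answer overlapping questions. In regression, however, each individual has her own feature vector, and in high dimension these vectors are nearly orthogonal. This raises the following question.

*How many trusted samples, and how much money, does sparse regression need in order to be accurate in every equilibrium?*

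We answer it in the isotropic Gaussian model, with a prior that is invariant under permutations and sign changes. The numbers of trusted samples and agents, $m$ and $n$, are $d^{o(1)}$, with $n$ large enough for private estimation. The nonzero coefficients have size at least $d^{-o(1)}$. Privacy costs are at most $\kappa$, and the budget must hold whatever is reported. The answer involves the function

$$
\mathsf e(r)=\max_{0\le\eta\le1}\eta\Big(\frac1{1+\eta}-r\Big)=
\begin{cases}\frac12-r,&0\le r\le\frac14,\\ (1-\sqrt r)^2,&\frac14\le r\le1,\\ 0,&r\ge1.\end{cases}\tag{1}
$$

In detail, we prove the following.

1. **The price is a testing problem.** Suppose the signal-to-noise ratio $\rho$ is fixed and known. Let $\Delta_m$ be the best advantage with which $m$ samples can be told apart from samples whose responses are independent of their features. When $\Delta_{m+2}\to0$, the least budget lies between $\kappa/(2\Delta_{m+1})$ and $\kappa d^{o(1)}/\Delta_m$.
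2. **There is a sharp threshold.** For known coefficient magnitudes, we give an explicit $m^*$. The least budget is $\kappa d^{\Omega(1)}$ a constant factor below it and $\kappa d^{o(1)}$ a constant factor above it.
3. **The exponent is exact.** Take equal magnitudes and $k\to\infty$. Below the threshold, the least budget is $\kappa d^{\mathsf e(r)+o(1)}$ with $r=\lim\frac{\rho}{1+\rho}\cdot\frac{m}{2k\log d}$. A polynomial-time, jointly private mechanism attains it with one bit from each agent.
4. **Uncertainty helps the analyst.** If $\rho$ has a fixed nondegenerate prior with compact support in $(0,\infty)$, one trusted sample suffices at budget $\kappa d^{o(1)}$. The mechanism elicits the sizes of some responses, solves a phase retrieval problem, and uses the solution to elicit signs.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\phi$ for the standard normal density, and $\mathrm{TV}$ for total variation distance. Logarithms are natural, and asymptotics are as $d\to\infty$. The constants $c,C>0$ depend only on $\rho$, or on its law when it is random.

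We take $n,d\ge2$ and put $\Lambda=\log(nd)$ and $\tau=C_0\Lambda$, where $C_0$ is a large absolute constant. Projection onto $[-\tau,\tau]$ is denoted by $\mathrm{clip}$.

### 2.1 Problem Setting

There are $n$ strategic agents and $m\ge1$ trusted samples. Agent $i$ sees only $(x_i,y_i)$. The analyst sees the trusted samples and every $x_i$, but no agent's $y_i$.

**Assumption 1.** Given $\theta^*$, all samples are i.i.d., with $x\sim N(0,I_d)$ and $y=\langle x,\theta^*\rangle+\zeta$ for an independent $\zeta\sim N(0,1)$.

**Assumption 2.** Under the common prior, $\theta^*=\sqrt\rho\,v$. Here $v$ is a unit vector with at most $k$ nonzero entries, each of magnitude at least $a$. Its law is invariant under permutations and sign changes of the coordinates.

Except in Theorem 6, $\rho>0$ is a fixed known constant. We put $\lambda=\rho/(1+\rho)$.

The prior has *profile* $w_1\ge\dots\ge w_k>0$ if these are always the squared nonzero entries of $v$. The profile may change with $d$. The *flat* profile is $w_j=1/k$.

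Let $P_t$ be the law of $t$ samples, with $\theta^*$ drawn from the prior. Let $Q$ be the product of the marginal laws of $x$ and $y$. Define
$$\Delta_t=\mathrm{TV}(P_t,Q^{\otimes t}).$$

A *mechanism* gives each agent a finite set of possible reports, of any size. It maps the trusted samples, the features and the reports to an estimate $\bar\theta$ and payments $\pi_i\ge0$, possibly at random. A report may be a contingent plan, so finite multi-round protocols are included.

### 2.2 Differential Privacy

An algorithm is $\varepsilon$-differentially private (DP) if changing one person's input changes the probability of any event by a factor of at most $e^\varepsilon$. A mechanism is $\varepsilon$-*jointly* differentially private (JDP) [20] if, for each strategic agent $i$, the pair $(\bar\theta,\pi_{-i})$ is $\varepsilon$-DP in her features and report. The trusted samples are hidden from the agents while they report, but receive no privacy guarantee.

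### 2.3 Utility of Agents

A strategy $\sigma(\cdot\mid x,y)$ is a distribution over reports. Replacing $y$ by an independent draw $y'$ from its marginal gives $\bar\sigma(\cdot\mid x)=\mathbb E_{y'}\sigma(\cdot\mid x,y')$. Define
$$\mathrm{leak}(\sigma)=\mathbb E_Q\,\mathrm{TV}\big(\sigma(\cdot\mid x,y),\bar\sigma(\cdot\mid x)\big)\in[0,1].$$
A strategy is *blind* if its leak is zero, that is, if it ignores the response.

**Assumption 3.** Agent $i$ has utility $U_i(\sigma)-f_i(\sigma_i)$. Here $U_i$ is her expected payment, and the privacy cost $f_i$ is any function of her strategy with values in $[0,\kappa]$.

The cubic cost bound of [1], with bounded cost coefficients, corresponds to $\kappa=O(\varepsilon^3)$. As in the analysis there, misreporting may save any part of the cost. Our lower bounds use either the *fixed cost* $\kappa\,\mathbf 1\{\mathrm{leak}(\sigma)>0\}$ or the *proportional cost* $\kappa\,\mathrm{leak}(\sigma)$.

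### 2.4 Truthful Mechanism Properties

A strategy profile is an *equilibrium* if no agent can raise her utility. It is a $\kappa$-*equilibrium* if no agent can raise it by more than $\kappa$. The latter always exist (Lemma 8). Our lower bounds construct exact equilibria, and our upper bounds hold in all $\kappa$-equilibria.

- The *error* of a strategy profile is $\mathbb E[\|\bar\theta-\theta^*\|/\|\theta^*\|]$. Outputting zero has error $1$.
- A mechanism is *individually rational* if $\pi_i\ge\kappa$ always.
- It has *budget* $B$ if, for every input, the expectation of $\sum_i\pi_i$ over its own coins is at most $B$.

**Definition 1.** $B^*$ is the infimum of the budgets of $\varepsilon$-JDP, individually rational mechanisms that have error at most $\alpha$ in every equilibrium, for all costs allowed by Assumption 3.

## 3 Main Results

The mechanism has two components: a private estimator that tolerates a few false reports, and a payment rule that turns weak evidence in the trusted samples into an incentive.

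### 3.1 Efficient Private Estimator

Gaussian conditioning gives
$$\mathbb E[\operatorname{sgn}(y)\,x\mid\theta^*]=\sqrt{2\lambda/\pi}\;v.\tag{2}$$
It is therefore enough to collect signs and estimate a sparse mean. We use the standard peeling method, as in [23].

**Algorithm 1 (private sparse mean).** The input is $\hat\xi_1,\dots,\hat\xi_n\in\mathbb R^N$ and a sparsity $s\le N$. All noise variables are independent Laplace variables with scale $8s\tau/(n\varepsilon)$.

1. Clip every coordinate and let $\bar\xi$ be the average.
2. Repeat $s$ times: select the remaining coordinate that maximizes $|\bar\xi_j|$ plus fresh noise.
3. Output $\hat\mu$, equal to $\bar\xi_j$ plus fresh noise on the selected coordinates and zero elsewhere.

**Lemma 1.** Algorithm 1 is $\varepsilon$-DP. Let $N\le d^2+1$, and let the $\xi_i$ be i.i.d. with an $s$-sparse mean $\mu$. Suppose $\langle\xi_i,u\rangle$ has sub-exponential norm $O(1)$ for all unit $u$. Let $\hat\xi_i=\pm\xi_i$, where the pairs $(\xi_i,\hat\xi_i)$ are independent and the average probability of a sign flip is $p$. Then
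$$\mathbb E\|\hat\mu-\mu\|\le C\Lambda^2\Big(p+\sqrt{\frac sn}+\frac{s^{3/2}}{n\varepsilon}\Big).$$

### 3.2 Payment Rule

Set aside one trusted sample $(x_0,y_0)$. An agent is rewarded for matching the sign of $y_0$ to the extent that her features resemble $x_0$. The other $m-1$ trusted samples, denoted by $D$, determine how resemblance is measured.

A *kernel* is a positive semidefinite matrix $A=A(D)$ with $\|A\|_F\le1$ and the following symmetry. Let $R_j$ be the reflection of coordinate $j$. Then negating feature $j$ throughout $D$ replaces $A$ by $R_jAR_j$. The *strength* of the kernel is $\gamma=\mathbb E[v^TAv]$.

**Algorithm 2 (mechanism with kernel $A$ and stake $b$).**

1. Ask agent $i$ for $\operatorname{sgn}(y_i)$, and receive $\hat z_i\in\{\pm1\}$.
2. Pay her $\pi_i=\kappa+b(1+\hat z_iW_i)$, where $W_i=\tau^{-1}\mathrm{clip}\big(\operatorname{sgn}(y_0)\,x_i^TAx_0\big)$.
3. Run Algorithm 1 on the vectors $\hat z_ix_i$ with $s=k$. Output $\bar\theta=\sqrt{\pi(1+\rho)/2}\;\hat\mu$.

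**Lemma 2.**

(a) There is a kernel with $\gamma\ge\max\{d^{-1/2},\,c\,a\Delta_m/m\}$.

(b) Suppose the prior has a profile with $k=d^{o(1)}$ and $w_1\to0$, and that $\lambda w_1m/(2\log d)\to r\in[0,1)$. Then a polynomial-time kernel has $\gamma\ge d^{-\mathsf e(r)-o(1)}$.

## 4 Theoretical Results and Implementation

### 4.1 Accuracy, Privacy and Truthfulness

**Theorem 3 (Upper bound).** Let $A$ have strength $\gamma\ge d^{-2/3}$, and let $\beta\in(0,1]$ satisfy $\beta^2\ge kd^{-1/6}$. With $b=\kappa\Lambda/(\gamma\beta^2)$, Algorithm 2 is $\varepsilon$-JDP and individually rational, and has budget $3nb$. In every $\kappa$-equilibrium, each agent misreports with probability at most $C\beta$, and the error is at most
$$C\Lambda^2\Big(\beta+\sqrt{\frac kn}+\frac{k^{3/2}}{n\varepsilon}\Big).$$

*Remark 1.* No agent's payment depends on another agent's report. The guarantee therefore requires no beliefs about what the others do.

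### 4.2 Lower Bounds on the Budget

The next theorem applies to every mechanism, whether or not it is private or individually rational.

**Theorem 4 (Uninformative equilibria).** Consider a mechanism with budget $B$.

(a) Let all agents have the fixed cost, and let $n$ be arbitrary. If $2B\Delta_{m+1}\le\kappa$, there is an equilibrium in which all agents are blind. Its error is at least $1-C\Delta_{m+2}$.

(b) Let all agents have the proportional cost, and let $n=d^{o(1)}$. Let $e_0,c_0>0$ be constants. Suppose that $\Delta_{m+j}\le d^{-e_0+o(1)}$ for every fixed $j$, and that $B\le\kappa d^{e_0-c_0}$. Then there is an equilibrium with error at least $1-o(1)$.

To use this theorem we need the polynomial rate at which $\Delta_m$ vanishes. For a prior with a profile, define
$$
r_\ell=\frac{m}{2\ell\log d}\log\frac1{1-\lambda(w_1+\dots+w_\ell)},\qquad
m^*=\min_{1\le\ell\le k}\frac{2\ell\log d}{-\log\big(1-\lambda(w_1+\dots+w_\ell)\big)}.\tag{3}
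$$
Thus $\max_\ell r_\ell=m/m^*$.

**Theorem 5 (Information in the trusted samples).** For every profile and all $\rho,m,k,d$,
$$\Delta_m\le\frac32\sum_{\ell=1}^k\big(k\,d^{-\mathsf e(r_\ell)}\big)^\ell.\tag{4}$$
If $k=d^{o(1)}$ and $\rho$ is fixed, the following also hold.

(a) If $\limsup m/m^*=\bar r<1$, then $\Delta_{m+j}\le d^{-\mathsf e(\bar r)+o(1)}$ for every fixed $j\ge0$.

(b) If in addition $w_1\to0$ and $\lambda w_1m/(2\log d)\to r$, then $\Delta_{m+j}\le d^{-\mathsf e(r)+o(1)}$.

(c) If $\liminf m/m^*>1$, then $\Delta_m\to1$.

### 4.3 Uncertain Signal Strength

The lower bound relies on the marginal law of $y$ being known. If $\rho$ is uncertain, an agent with a large $|y_i|$ expects $|y_0|$ to be large too, however different their features are.

**Theorem 6.** Let $\rho$ be independent of $v$, with a fixed law on a compact subinterval of $(0,\infty)$ that is not a point mass. Let $m=1$, let $\beta\in(0,1]$ satisfy $\beta^2\ge kd^{-1/2}$, and put
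$$\mathcal E=\Lambda^2\Big(\beta+\frac k{\sqrt n}+\frac{k^3}{n\varepsilon}\Big).$$
There is a one-round, polynomial-time, $\varepsilon$-JDP, individually rational mechanism with budget $3n\kappa/\beta^2$ that asks each agent one binary question. In every $\kappa$-equilibrium, its error and each agent's probability of misreporting are at most $C\sqrt{\mathcal E}$.

*Remark 2.* Suppose $\kappa=O(\varepsilon^3)$, $d\ge n$, and $k,\log d=n^{o(1)}$. Take $\varepsilon=n^{-1/2}$ and $\beta=n^{-1/5}$. Then the privacy parameter, the error, the expected fraction of false reports and the budget all tend to zero. For these priors, the goals of [1] are met in every equilibrium.

### 4.4 Formal Statement of Main Result

**Corollary 7.** Let Assumptions 1–3 hold with $\rho$ fixed and known. Let $m$, $n$ and $1/a$ be $d^{o(1)}$. Let $\alpha\le\frac12$ and $n\ge\Lambda^5\big(k/\alpha^2+k^{3/2}/(\alpha\varepsilon)\big)$. Then:

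1. $B^*\le\kappa d^{o(1)}/\Delta_m$. If $\Delta_{m+2}\to0$, then $B^*\ge\kappa/(2\Delta_{m+1})$ for large $d$.

If the prior has a profile and $m^*$ is given by (3), then also:

2. If $\liminf m/m^*>1$, then $B^*=\kappa d^{o(1)}$.
3. If $\limsup m/m^*<1$, then $B^*\ge\kappa d^{\Omega(1)}$.
4. If $\limsup m/m^*<1$, $w_1\to0$ and $\lambda w_1m/(2\log d)\to r$, then
$$B^*=\kappa\,d^{\,\mathsf e(r)+o(1)},$$
and a polynomial-time mechanism attains this budget.

The lower bounds in 3 and 4 hold even if the analyst knows that all agents have the fixed cost, or that all have the proportional cost.

*Remark 3.* For the flat profile, the minimum in (3) is at $\ell=k$, so $m^*=2k\log d/\log(1+\rho)$. This corresponds to $r^*=\lambda/\log(1+\rho)<1$. When $k\to\infty$, the exponent thus decreases from $\frac12$ to $\mathsf e(r^*)>0$ and then drops to zero. The size of the drop tends to $\frac12$ as $\rho$ grows.

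*Remark 4.* The threshold is set by the easiest group of coefficients. If $w_1$ is a constant, then $m^*=\Theta(\log d)$ even when $k$ is large. The trusted samples need only detect one relevant feature, and the agents supply the rest.

## 5 Conclusions

In the Gaussian model with known signal strength, the cost of accuracy in every equilibrium is governed by the testing advantage of the trusted samples. For known coefficient magnitudes this gives a sharp threshold, below which the budget must be polynomial in the dimension. Uncertainty about the signal strength removes that barrier. For example, with one trusted sample and a flat profile with $k\to\infty$, announcing the single number $\rho$ raises the least budget from $\kappa d^{o(1)}$ to $\kappa d^{1/2+o(1)}$.

## Appendix A. Related Work

Private peer prediction begins with [4], building on [5], and was extended to regression in [1, 2, 3]. These papers analyze one intended equilibrium. Wang, Ying and Zhang [11] let privacy costs depend on the reporting strategy, as we do. They bound the payment needed to sustain a given strategy for a binary state.

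Trusted reports, gold tasks and honest participants are known ways to remove unwanted equilibria [6–10]. In particular, [7, 8] check only a constant number of workers and pass incentives along shared tasks. Our lower bounds show that a constant number of trusted samples can be very expensive to exploit in high dimensional regression. Securing one group's behavior and then using it to discipline another, as in Theorem 6, is a classical idea [12, 13]. The moment identity used there is standard in phase retrieval [25].

On the statistical side, Reeves, Xu and Zadik [14] proved an all-or-nothing transition at $2k\log(d/k)/\log(1+\rho)$ samples. Their result is for binary vectors with $k\le d^{1/2-\Omega(1)}$ and sufficiently large $\rho$; see also [15]. Theorem 5 covers every fixed $\rho$ and every profile when $k=d^{o(1)}$, and gives the polynomial rate that determines the budget.

The curve $\mathsf e$ comes from the detection boundary of [17, 18], and the kernel in Lemma 2(b) is modeled on higher criticism. Mukherjee and Sen [16] found the same exponent for the testing advantage with at least as many samples as dimensions. We need $m=d^{o(1)}$, where a discontinuity appears. Truncating a likelihood ratio on all subsets of the support follows earlier work such as [19].

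## Appendix B. Limitation

The features and noise are Gaussian, the prior is common and symmetric, and the error is averaged over that prior. The budget constraint covers all reports. Our lower bounds do not apply to an analyst who may promise unlimited payments off the equilibrium path. For constant $k$ we obtain the sharp threshold but not the exact exponent. The kernel used for item 2 of Corollary 7 is not claimed to be efficiently computable.

## Appendix C. Supporting Lemmas

The following lemmas also hold for random $\rho$ as in Theorem 6.

**Lemma 8.** Fix a mechanism, $p\in[0,1]$ and $\kappa'\ge0$. The game with costs $\kappa'\,\mathrm{leak}(\sigma_i)$ and strategies restricted to $\mathrm{leak}(\sigma_i)\le p$ has an equilibrium. Taking $p=1$ and $\kappa'=0$ gives a $\kappa$-equilibrium for any costs in Assumption 3.

**Lemma 9.** Suppose $F=F(\theta^*,x)$ depends on $x$ only through the coordinates in the support of $\theta^*$. Then
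$$\mathbb E\big|\mathbb E[F\mid x,y]-\mathbb E[F\mid y]\big|\le k\sqrt{\frac{\pi\,\mathbb E[(1+y^2)F^2]}{d}}.$$

**Lemma 10.** Suppose an agent reports $\hat z\in\{\pm1\}$ and is paid $\kappa+b(1+\hat zW)$, where $W$ does not depend on her report or her coins. Suppose that
$$\mathbb E[W\mid x,y]=g\cdot\big(G(y)+R(x,y)\big),$$
where $g>0$, $\mathbb E|R|\le\eta$, and $\mathbb P(|G(y)|\le t)\le C_1t$ for all $t>0$. Then in every $\kappa$-equilibrium,
$$\mathbb P\big(\hat z\ne\operatorname{sgn}G(y)\big)\le2\sqrt{C_1\Big(\frac{\kappa}{bg}+\eta\Big)}.$$

We also use three standard Gaussian identities. A standard bivariate normal pair $(Z,Z')$ with correlation $\varrho$ satisfies
$$\mathbb E\operatorname{sgn}(ZZ')=\tfrac2\pi\arcsin\varrho.$$

Let $L$ be the likelihood ratio of this pair against an independent pair, and put $u=\varrho^2$. Diagonalizing the covariance gives, under independence and for $0\le\eta\le1$,
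$$\mathbb E L^{1+\eta}=(1-u)^{-\eta/2}(1-\eta^2u)^{-1/2}\le(1-u)^{-\eta(1+\eta)/2}.\tag{5}$$
The inequality uses $(1-u)^{\eta^2}\le1-\eta^2u$.

Finally, for known $\rho$ let $l_v$ be the density of one sample given $v$ with respect to $Q$. Mehler's formula in orthonormal Hermite polynomials reads $l_v=\sum_j\lambda^{j/2}H_j(y/\sqrt{1+\rho})H_j(\langle x,v\rangle)$. Hence
$$\mathbb E_Q[l_vl_{v'}]=\frac1{1-\lambda\langle v,v'\rangle}.\tag{6}$$

## Appendix D. Proofs of Supporting Lemmas

**Proof of Lemma 8.** We follow the standard argument of [24]. Each strategy set is a bounded, closed, convex subset of a vector-valued $L^2(Q)$, so it is weakly compact. The leak is convex and norm continuous, so it is weakly lower semicontinuous.

Each $U_i$ is a finite sum, over report vectors $z$, of integrals $\int\Psi_z\prod_j\sigma_j(z_j\mid x_j,y_j)\,dQ^{\otimes n}$ with $\Psi_z\in L^1$. Approximating $\Psi_z$ in $L^1$ by finite sums of products of bounded functions shows that $U_i$ is jointly weakly continuous. It is also linear in $\sigma_i$.

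The best-response correspondence therefore has nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point. ∎

**Proof of Lemma 9.** For fixed $y$, put
$$\chi_{y,\theta}(x)=\big(F(\theta,x)-\mathbb E[F\mid y]\big)\,\phi(y-\langle x,\theta\rangle).$$
By Bayes' rule, the left side of the lemma equals $\int\mathbb E_x|\mathbb E_\theta\chi_{y,\theta}(x)|\,dy$. The variable $\mathbb E_\theta\chi_{y,\theta}(x)$ has mean zero.

If $\theta$ and $\theta'$ have disjoint supports, then $\chi_{y,\theta}(x)$ and $\chi_{y,\theta'}(x)$ are independent. For each fixed $\theta$, the support of an independent $\theta'$ meets that of $\theta$ with probability at most $k^2/d$. Bound the covariance on this event by the average of the two second moments. With $q$ the density of $y$, and using $\phi\le1$, we get
$$\mathbb E_x(\mathbb E_\theta\chi_{y,\theta})^2\le\frac{k^2}d\,\mathbb E_{\theta,x}\chi_{y,\theta}^2\le\frac{k^2}d\,q(y)\,\mathbb E[F^2\mid y].$$
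Take square roots, integrate, and apply Cauchy–Schwarz with $\int(1+y^2)^{-1}dy=\pi$. ∎

**Proof of Lemma 10.** Let $E$ be the event $\hat z\ne\operatorname{sgn}G(y)$, and let $p=\mathbb P(E)$. Switching to the report $\operatorname{sgn}G(y)$ raises the expected payment by at least $2bg(\mathbb E[\mathbf 1_E|G|]-\eta)$. It raises the cost by at most $\kappa$. In a $\kappa$-equilibrium we therefore have $\mathbb E[\mathbf 1_E|G|]\le\kappa/(bg)+\eta$.

On the other hand, $\mathbb E[\mathbf 1_E|G|]\ge t(p-C_1t)$ for all $t\ge0$. Choose $t=p/(2C_1)$. ∎

**Proof of Lemma 1.** One input changes each $\bar\xi_j$ by at most $2\tau/n$. Each of the $s$ noisy-maximum steps and $s$ Laplace releases is therefore $\varepsilon/(2s)$-DP [22]. Composition gives privacy.

Let $\nu=\frac1n\sum_i\mathbb E\hat\xi_i$. For a unit vector $u$, split $|\langle\xi_i,u\rangle|$ at the level $\tau$. The sub-exponential tail gives $|\langle\nu-\mu,u\rangle|\le2\tau p+1/n$. Hence $\|\nu-\mu\|\le2\tau p+1/n$.

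Let $M$ be the maximum of $\|\bar\xi-\nu\|_\infty$ and the magnitudes of all noise variables. Clipping changes each mean by at most $1/n$. Hoeffding's inequality and a union bound then give
$$\mathbb EM\le C\Lambda^2\big(n^{-1/2}+s/(n\varepsilon)\big).$$

Let $T$ be the selected set, and let $S$ be a set of size $s$ containing the support of $\mu$. For $j\notin T$ and $j'\in T$ we have $|\nu_j|\le|\nu_{j'}|+4M$. Since $|S\setminus T|=|T\setminus S|$,
$$\|\nu_{S\setminus T}\|\le\|\nu_{T\setminus S}\|+4M\sqrt s\le\|\nu-\mu\|+4M\sqrt s.$$
Consequently
$$\|\hat\mu-\mu\|\le\|\hat\mu-\nu_T\|+\|(\nu-\mu)_T\|+\|\mu_{S\setminus T}\|\le3\|\nu-\mu\|+6M\sqrt s.\qquad∎$$

**Proof of Lemma 2.** (a) Let $D_t$ consist of the first $t$ samples. Put
$$u_t=\mathbb E[v\mid D_t],\qquad M_t=\mathbb E[vv^T\mid D_t],\qquad\Gamma_t=\mathbb E\|M_t\|_F.$$
By Jensen's inequality $\Gamma_t$ is nondecreasing. Since $M_t$ has trace one, $\Gamma_t\ge d^{-1/2}$. The prior is sign invariant, so $A=M_{m-1}/\|M_{m-1}\|_F$ is a kernel. Its strength is $\Gamma_{m-1}$.

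Given $D_t$, the next sample has density $\mathbb E[l_v\mid D_t]$ with respect to $Q$. Let $v,v'$ be independent posterior draws. By (6) and the identity $\frac1{1-s}=1+s+\frac{s^2}{1-s}$,
$$\mathbb E_Q\big(\mathbb E[l_v\mid D_t]-1\big)^2=\mathbb E\Big[\frac1{1-\lambda\langle v,v'\rangle}\,\Big|\,D_t\Big]-1\le\lambda\|u_t\|^2+\frac{\lambda^2}{1-\lambda}\|M_t\|_F^2.$$
Since $|v_j|\le v_j^2/a$, we have $\|u_t\|\le\|M_t\|_F/a$. Thus
$$\Delta_{t+1}-\Delta_t\le\mathrm{TV}(P_{t+1},P_t\otimes Q)\le C\Gamma_t/a.$$
Summing over $t<m$ gives $\Delta_m\le Cm\Gamma_{m-1}/a$.

(b) If $r=0$, take $A=I/\sqrt d$. Otherwise $m\to\infty$. Let $X_j$ and $Y$ be the $j$th feature column and the response vector of $D$. Put $Z_j=\langle X_j,Y\rangle/\|Y\|$ and $q=\min\{4r,1\}$, and define
$$J=\{j:|Z_j|\ge\sqrt{2q\log d}\},\qquad A=|J|^{-1/2}\sum_{j\in J}e_je_j^T,$$
where the $e_j$ are the standard basis vectors and $A=0$ if $J$ is empty.

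Fix $v$, and let $j_1$ be a largest coordinate. Given $Y$, the variable $Z_{j_1}$ is normal with mean $\pm\sqrt{\lambda w_1/(1+\rho)}\,\|Y\|$ and variance $1-\lambda w_1\to1$. With probability tending to one, this mean has magnitude $(1+o(1))\sqrt{2r\log d}$. Hence
$$\mathbb P(j_1\in J)\ge d^{-(\sqrt q-\sqrt r)^2-o(1)}.$$

Outside the support, the $Z_j$ are standard normal and independent of $Z_{j_1}$. By Markov's inequality, with probability at least $\frac12$ at most $4d^{1-q}$ of these coordinates lie in $J$. Since $w_1\ge1/k$,
$$\gamma\ge\frac{w_1\,\mathbb P(j_1\in J)}{2\sqrt{k+4d^{1-q}}}\ge d^{-(\sqrt q-\sqrt r)^2-(1-q)/2-o(1)}=d^{-\mathsf e(r)-o(1)}.\qquad∎$$

## Appendix E. Omitted Proofs

**Proof of Theorem 3.** The estimate is $\varepsilon$-DP by Lemma 1, and $\pi_{-i}$ does not depend on agent $i$. This gives JDP. Every payment lies in $[\kappa,\kappa+2b]$ and $b\ge\kappa$, which gives individual rationality and the budget.

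Fix an agent with data $(x,y)$. Let $V=\operatorname{sgn}(y_0)\,x^TAx_0$ and $\bar A=\mathbb E[A\mid v]$. By conditional independence and (2),
$$\mathbb E[V\mid v,x,y]=F:=\langle x,h(v)\rangle,\qquad h(v)=\sqrt{2\lambda/\pi}\;\bar Av.$$
We need three facts about $F$.

- If $v_j=0$, negating feature $j$ preserves the law of $D$ given $v$. Hence $\bar A=R_j\bar AR_j$ and $h_j(v)=0$. So Lemma 9 applies to $F$.
- Since $0\preceq\bar A\preceq I$, we have $\mathbb E\|h\|^2\le\mathbb E[v^T\bar Av]=\gamma$. Gaussian moment bounds then give $\mathbb E[(1+y^2)F^2]\le C\gamma$.
- The response $y$ is independent of $v$, and $\mathbb E[x\mid v,y]=\frac{\sqrt\rho}{1+\rho}\,yv$. Hence $\mathbb E[F\mid y]=c_1\gamma y$ for a constant $c_1>0$.

Given $A$, the form $x^TAx_0$ has sub-exponential norm $O(1)$. Clipping therefore changes $V$ by at most $d^{-2}$ in $L^1$. Combining this with Lemma 9,
$$\mathbb E[W\mid x,y]=\frac\gamma\tau(c_1y+R),\qquad\mathbb E|R|\le\frac{Ck}{\sqrt{\gamma d}}\le C\beta^2.$$
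Lemma 10 with $g=\gamma/\tau$ bounds the probability of misreporting by $C\beta$.

Finally, apply Lemma 1 conditionally on $v$, with $\xi_i=\operatorname{sgn}(y_i)x_i$. The bound is linear in the flip probability, so averaging over $v$ gives the stated error. ∎

**Proof of Theorem 4.** We first bound the accuracy of any blind strategy profile. The agents' features and reports are then independent of $v$ and the trusted samples. So the direction $\hat v=\bar\theta/\|\bar\theta\|$, chosen to be a fixed unit vector if $\bar\theta=0$, is a randomized function of the trusted samples.

Take two more samples and form the statistic $\operatorname{sgn}(y\langle x,\hat v\rangle)\operatorname{sgn}(y'\langle x',\hat v\rangle)$. Its mean under $Q^{\otimes(m+2)}$ is zero. Its mean under $P_{m+2}$ is
$$\mathbb E\Big(\frac2\pi\arcsin\big(\sqrt\lambda\langle\hat v,v\rangle\big)\Big)^2\ge\frac{4\lambda}{\pi^2}\,\mathbb E\langle\hat v,v\rangle^2.$$
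Therefore
$$\mathbb E\langle\hat v,v\rangle^2\le C\Delta_{m+2}.\tag{7}$$
Every estimate satisfies $\|\bar\theta-\theta^*\|/\|\theta^*\|\ge1-\langle\hat v,v\rangle^2$, so (7) bounds the error from below.

(a) By Lemma 8 with $p=0$, the game restricted to blind strategies has an equilibrium. Consider a non-blind deviation $\sigma_i$. Against blind opponents, its expected payment is the $P_{m+1}$-mean of a $[0,B]$-valued function of the trusted samples and $(x_i,y_i)$. The same is true of $\bar\sigma_i$, and the two functions have equal means under $Q^{\otimes(m+1)}$.

Thus $\sigma_i$ earns at most $2B\Delta_{m+1}\le\kappa$ more than the blind strategy $\bar\sigma_i$, and it costs $\kappa$ more. The restricted equilibrium is therefore an equilibrium of the full game, and (7) applies.

(b) Put $p=d^{-c_0/2}$. Take an equilibrium of the game restricted to leaks at most $p$, and let $\sigma_i$ be any deviation. For every agent write $\sigma_j=\bar\sigma_j+\delta_j$, and let $t_j=\frac12\|\delta_j(\cdot\mid x_j,y_j)\|_1\in[0,1]$. Expanding the product of the strategies gives
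$$U_i(\sigma_i,\sigma_{-i})-U_i(\bar\sigma_i,\sigma_{-i})=\sum_{J\ni i}\mathbb E_{P_{m+|J|}}F_J.$$
Here $F_J$ is the payment integrated against $\delta_j$ for $j\in J$, and against $\bar\sigma_j$ and the law of $x_j$ for $j\notin J$. It is a function of the trusted samples and the samples in $J$, and $|F_J|\le B\prod_{j\in J}2t_j$.

We bound each term in two ways. First, $\delta_i$ averages to zero over $y_i$ under $Q$, so $F_J$ has mean zero under $Q^{\otimes(m+|J|)}$. Hence
$$|\mathbb EF_J|\le2^{|J|+1}B\,\Delta_{m+|J|}.$$
Second, for $j\ne i$, Cauchy–Schwarz and (6) give $\mathbb E[t_j\mid v]\le\sqrt{p/(1-\lambda)}$ for every $v$. By conditional independence,
$$|\mathbb EF_J|\le2B\,(C\sqrt p)^{|J|-1}.$$

Let $K=\lceil4e_0/c_0\rceil$. Use the first bound for $|J|\le K$ and the second for $|J|>K$. Since $n=d^{o(1)}$, the sum is at most
$$B\big(d^{-e_0+o(1)}+4(Cn\sqrt p)^K\big)\le\kappa d^{-c_0+o(1)}<\kappa p$$
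for large $d$. A deviation with leak above $p$ is therefore worse than its own blind version. So the restricted equilibrium is an equilibrium of the full game.

Its reports can be coupled to those of $(\bar\sigma_j)_j$ so that they all agree except with probability $Cn\sqrt p=o(1)$. By (7), $\mathbb E\langle\hat v,v\rangle^2=o(1)$, and the error is at least $1-o(1)$. ∎

**Proof of Theorem 5.** Let $(X,Y)$ be the $m$ samples. Unless stated otherwise, expectations over the data are under $Q^{\otimes m}$. Let $L_v$ be the likelihood ratio given $v$, and let $Z=\mathbb E_vL_v$. Then $2\Delta_m=\mathbb E|Z-1|$. The law of $Y$ is the same in both models, so $\mathbb E[Z\mid Y]=1$.

*Step 1: partial likelihood ratios.* For a subset $T$ of the support of $v$ with $|T|=\ell\ge1$, put $L_{v,T}=\mathbb E[L_v\mid X_T,Y]$. This is the likelihood ratio of $m$ independent bivariate normal pairs with squared correlation $\lambda\|v_T\|^2\le\lambda(w_1+\dots+w_\ell)$.

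Let $\eta$ attain the maximum in (1) at $r_\ell$. By (5),
$$\mathbb EL_{v,T}^{1+\eta}\le d^{\,\ell r_\ell\eta(1+\eta)}.$$
Set $t_\ell=d^{\,\ell(r_\ell\eta+1/(1+\eta))}$. Writing $\mathbb P_v$ for the law of the data given $v$, we obtain
$$\mathbb P_v(L_{v,T}>t_\ell)\le t_\ell^{-\eta}\,\mathbb EL_{v,T}^{1+\eta}\le d^{-\ell\,\mathsf e(r_\ell)},\tag{8}$$
$$\mathbb E\big[L_{v,T}^2\mathbf 1\{L_{v,T}\le t_\ell\}\big]\le t_\ell^{1-\eta}\,\mathbb EL_{v,T}^{1+\eta}\le d^{\,\ell(1-2\mathsf e(r_\ell))}.\tag{9}$$

*Step 2: truncation.* Let $\tilde L_v=L_v$ if $L_{v,T}\le t_{|T|}$ for every nonempty subset $T$ of the support, and let $\tilde L_v=0$ otherwise. Put $\tilde Z=\mathbb E_v\tilde L_v\le Z$. Let $\mathcal S$ denote the sum in (4). By (8) and a union bound,
$$\mathbb E(Z-\tilde Z)\le\sum_\ell\binom k\ell d^{-\ell\,\mathsf e(r_\ell)}\le\mathcal S.$$

*Step 3: variance.* Let $v,v'$ be independent prior draws whose supports intersect in $T$. If $T$ is empty, $\tilde L_v$ and $\tilde L_{v'}$ are independent given $Y$.

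If $|T|=\ell\ge1$, then $L_v$ and $L_{v'}$ are independent given $(X_T,Y)$. Keep only the truncation conditions for $T$, and use Cauchy–Schwarz and (9):
$$\mathbb E[\tilde L_v\tilde L_{v'}]\le\mathbb E\big[L_{v,T}L_{v',T}\mathbf 1\{L_{v,T}\le t_\ell,\ L_{v',T}\le t_\ell\}\big]\le d^{\,\ell(1-2\mathsf e(r_\ell))}.$$
Since $\mathbb P(|T|=\ell)\le(k^2/d)^\ell$, it follows that
$$\mathbb E\operatorname{Var}(\tilde Z\mid Y)\le\sum_\ell\big(kd^{-\mathsf e(r_\ell)}\big)^{2\ell}\le\mathcal S^2.$$
Therefore
$$\mathbb E|Z-1|\le\mathbb E(Z-\tilde Z)+\mathbb E\big|\tilde Z-\mathbb E[\tilde Z\mid Y]\big|+\mathbb E\big(1-\mathbb E[\tilde Z\mid Y]\big)\le3\mathcal S,$$
which proves (4).

*Parts (a) and (b).* We have $m^*\ge2\log d/\log(1+\rho)\to\infty$. Adding $j$ samples changes each $r_\ell$ by at most $j/m^*=o(1)$, so it is enough to treat $j=0$.

The function $\mathsf e$ is continuous and nonincreasing. Under (a), $kd^{-\mathsf e(r_\ell)}\le d^{-\mathsf e(\bar r)+o(1)}$ uniformly in $\ell$, and summing the geometric series proves (a).

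For (b), the terms with $\ell>2/\mathsf e(\bar r)$ total $O(1/d)$. For the finitely many remaining $\ell$, the bound $w_1+\dots+w_\ell\le\ell w_1\to0$ gives $r_\ell\le r+o(1)$. Each such term is at most $d^{-\mathsf e(r)+o(1)}$.

*Part (c).* For large $d$ there is an $\ell$ with $r_\ell\ge1+2c_2$, where $c_2>0$ is a constant. Let $T$ index the $\ell$ largest entries of $v$. The vector $v_T$ takes at most $(2d)^\ell$ values, and it determines $L_{v,T}$.

Consider the test that rejects $Q^{\otimes m}$ if one of these likelihood ratios exceeds $d^{(1+c_2)\ell}$. By Markov's inequality, it rejects falsely with probability at most $(2d^{-c_2})^\ell\to0$.

Under $\mathbb P_v$, the variable $\log L_{v,T}$ is a sum of $m$ i.i.d. terms. With $u=\lambda\|v_T\|^2$, each has mean $\frac12\log\frac1{1-u}$ and variance $u$. The sum thus has mean $\ell r_\ell\log d$ and variance at most twice that. By Chebyshev's inequality, the test rejects with probability tending to one. ∎

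**Proof of Theorem 6.** The output below is bounded, so we may assume $\mathcal E\le1$. Split the agents into two groups of nearly equal size, who report simultaneously. Everyone is paid $\kappa+b(1+\hat zW)$ with $b=\kappa/\beta^2$ and $|W|\le1$. This gives individual rationality and the budget.

*Step 1: sizes.* Ask the first group for $z=\operatorname{sgn}(|y|-1)$. Define $g_0(\rho)=\mathbb E[z\mid\rho]$ and $H(y)=\mathbb E[g_0(\rho)\mid y]$. Use
$$W=\tfrac12\big(\operatorname{sgn}(|y_0|-1)-H(1)\big).$$

The function $g_0$ is smooth and has a positive derivative. The posterior of $\rho$ given $y$ has density proportional to $(1+\rho)^{-1/2}e^{-y^2/(2(1+\rho))}$ with respect to its prior. Hence
$$\frac{dH}{d(y^2)}=\operatorname{Cov}\Big(g_0(\rho),-\frac1{2(1+\rho)}\,\Big|\,y\Big)>0,$$
because both functions are strictly increasing and $\rho$ is not constant.

So $G(y)=H(y)-H(1)$ has sign $z$, and $|G(y)|\ge c\min\{1,\big||y|-1\big|\}$. Lemma 9 with $F=g_0(\rho)$ gives $\mathbb E[W\mid x,y]=\frac12(G+R)$, where $\mathbb E|R|\le Ck/\sqrt d\le C\beta^2$. By Lemma 10, each agent in the first group misreports with probability at most $C\beta$.

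*Step 2: estimation up to sign.* With $t=(1+\rho)^{-1/2}$, Gaussian conditioning gives
$$\mathbb E[z(xx^T-I)\mid\theta^*]=4\lambda t\phi(t)\,vv^T.$$
The coefficient is at least $c$.

Run Algorithm 1 on the vectors $\hat z_i\cdot(1,\,x_ix_i^T-I)\in\mathbb R^{d^2+1}$ with $s=k^2+1$. Their projections are sub-exponential by the Hanson–Wright inequality. Obtain $\hat\rho$ by projecting the first coordinate onto the range of $g_0$ over the given interval and inverting. Let $\hat u$ be a leading unit eigenvector of the symmetrized matrix part. Lemma 1 and the Davis–Kahan inequality give
$$\mathbb E\Big[|\hat\rho-\rho|+\min_\pm\|\hat u\pm v\|\Big]\le C\mathcal E.\tag{10}$$

*Step 3: signs.* Ask the second group for $\operatorname{sgn}(y)$, and use
$$W=\tau^{-1}\mathrm{clip}\big(\operatorname{sgn}(y_0)\,x^T\hat u\hat u^Tx_0\big).$$
The vectors $x$ and $x_0$ are independent of each other and of $(\hat u,v)$. By (10), removing the clipping and replacing $\hat u\hat u^T$ by $vv^T$ changes $\tau W$ by at most $C\mathcal E$ in $L^1$.

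The resulting variable has conditional mean $F=\sqrt{2\lambda/\pi}\,\langle x,v\rangle$ given $(\theta^*,x,y)$. Moreover
$$G_2(y):=\mathbb E[F\mid y]=y\,\mathbb E\Big[\sqrt{2\lambda/\pi}\,\frac{\sqrt\rho}{1+\rho}\,\Big|\,y\Big]$$
has the sign of $y$ and magnitude at least $c|y|$. Lemma 9 gives $\mathbb E[W\mid x,y]=\tau^{-1}(G_2+R)$ with $\mathbb E|R|\le C\mathcal E$. By Lemma 10, each agent in the second group misreports with probability at most $C\sqrt{\tau\beta^2+\mathcal E}\le C\sqrt{\mathcal E}$.

*Step 4: output.* Average $\hat z_i\operatorname{sgn}\langle x_i,\hat u\rangle$ over the $n_2$ agents of the second group, and add Laplace noise of scale $2/(n_2\varepsilon)$. Let $\iota$ be the sign of the result. Output $\bar\theta=\iota\sqrt{\hat\rho}\,\hat u$.

The noisy average is within $C\sqrt{\mathcal E}$ in $L^1$ of $\frac2\pi\arcsin(\sqrt\lambda\langle\hat u,v\rangle)$. By (10), the latter has magnitude at least $c$ except with probability $C\mathcal E$. By Markov's inequality, $\iota=\operatorname{sgn}\langle\hat u,v\rangle$ except with probability $C\sqrt{\mathcal E}$. Together with (10), this bounds the error.

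The two groups are disjoint, so $(\hat\rho,\hat u,\iota)$ is $\varepsilon$-DP. Each payment depends only on this triple, the trusted sample, and the agent's own input. The mechanism is therefore $\varepsilon$-JDP, by the billboard argument of [21]. ∎

**Proof of Corollary 7.** The hypotheses imply that $k$, $1/\alpha$ and $\Lambda$ are $d^{o(1)}$. Take $\beta=\alpha/\Lambda^3$ in Theorem 3. For large $d$, any kernel of strength $\gamma\ge d^{-2/3}$ then gives error at most $\alpha$ with budget $\kappa d^{o(1)}/\gamma$.

Lemma 2(a) gives the upper bound in item 1. Theorem 4(a) gives the lower bound, since $1-C\Delta_{m+2}>\alpha$ for large $d$.

Item 2 follows from item 1 and Theorem 5(c), together with $B^*\ge n\kappa$ from individual rationality.

The lower bounds in items 3 and 4 follow from Theorem 5(a) and 5(b), respectively. We use Theorem 4(a) for the fixed cost, and Theorem 4(b) with arbitrarily small $c_0$ for the proportional cost.

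Lemma 2(b) gives the polynomial-time upper bound in item 4. ∎
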